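\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Prox}{\mathbf{Prox}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\title{Optimal oracle rates of deterministic linearized ADMM-type methods\\ for every constraint spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The accelerated linearized alternating direction method of multipliers (ADMM) converges at the rate $\mathcal O(1/k^2)$ when one block of the objective is strongly convex, and it has been asked whether convexity alone is enough. We show that the answer is governed by the singular values $\sigma_1\ge\sigma_2\ge\cdots$ of the constraint matrix $B$ of the linearized block. Put $e_k(B)=\max_r\exp(-k/r)(\sigma_1\cdots\sigma_r)^{1/r}$. Given bounds $R$ and $\Lambda$ on a primal and a dual solution, we construct an ADMM with Nesterov extrapolation whose error after $\mathcal O(k)$ iterations is at most of order
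\[
\frac{LR^2}{k^2}+\min\Big\{\frac{\Lambda R\,e_k(B)}{k},\ \frac{\Lambda^2e_k(B)^2}{\mu k^2}\Big\},
\]
where $L$ is the smoothness constant and $\mu\ge0$ is the convexity modulus of that block. For every $B$ with $\dim\ker B\ge 2k+2$, no deterministic method that accesses the block by $k$ gradient and proximal steps improves on the second term, up to universal factors in its value and in $k$. In particular, $\mathcal O(1/k^2)$ is attainable without strong convexity, and for a large null space the best constant is of order $\max_jj\sigma_j$ in its dependence on $B$. The results concern oracle complexity. The method uses moments of an explicit log-concave density, whose cost is not counted, and a matrix-weighted penalty in the subproblem of the other block. A variant that uses only gradients and proximal steps for both blocks is also given.
\end{abstract}

\section{Introduction}
\subsection{Problem formulation and motivation}

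This paper studies the two-block convex program
\begin{equation}\label{prob}
\min_{x\in\R^m,\,y\in\R^n}\ F(x,y):=f(x)+g(y)\qquad\text{s.t.}\quad Ax+By=b,
\end{equation}
with $A\in\R^{p\times m}$, $B\in\R^{p\times n}$, $b\in\R^p$, $f=f_1+f_2$ and $g=g_1+g_2$. The terms $f_2,g_2$ are smooth, while $f_1,g_1$ may be nonsmooth and extended-valued.

If the constraint is absent, Nesterov's extrapolation gives the rate $\mathcal O(1/k^2)$ \cite{Nesterov,BT,Tseng}. For problem \eqref{prob}, the standard tool is ADMM \cite{GM}, which treats $f$ and $g$ in separate subproblems. Under convexity alone, the accelerated variants of Ouyang et al.\ \cite{OCLP} and of Li and Lin \cite{LL} converge at the rate $\mathcal O(1/k)$. When $g$ is strongly convex, Xu \cite{Xu17} obtained an ergodic $\mathcal O(1/k^2)$ rate, and Tran-Dinh and Zhu \cite{TZ} a non-ergodic one. He, Huang and Fang \cite{HHF} carried both of Nesterov's schemes over to the composite model \eqref{prob}. In their methods of type (II), the $x$-subproblem retains the augmented term and the $y$-subproblem is a proximal step on $g_1$. If $g_1$ is $\mu$-strongly convex, these methods have a non-ergodic $\mathcal O(1/k^2)$ rate, in which the constraint contributes a term of order $\|\lambda^*\|^2\|B\|^2/(\mu k^2)$. The authors point out that it is open whether an ADMM-type method can reach $\mathcal O(1/k^2)$ for merely convex $f$ and $g$.

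Two groups of results bear on this question. The first consists of lower bounds. Li and Lin \cite{LL}, building on Woodworth and Srebro \cite{WS}, and Ouyang and Xu \cite{OX} gave $\Omega(1/k)$ bounds for specially constructed constraint matrices with $\Omega(k)$ rows. These exclude an $\mathcal O(1/k^2)$ bound that depends on the matrix only through its spectral norm. They do not say what is possible for a given matrix.

The second group applies cutting planes to the multiplier. Xu \cite{Xu22} showed that problems with few constraints can be solved almost as fast as unconstrained ones, with the complexity multiplied by the number of constraints and by logarithms. Gladin et al.\ \cite{Gladin} used a related nested scheme for min-min and min-max problems. Recently, Fomin and Gasnikov \cite{FG} showed that accurate inner solves can be avoided in saddle-point problems with one low-dimensional block and one smooth strongly convex block. All these bounds depend on the dimension of the small block.

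We ask for the best rate when the matrix $B$ is given and known to the method. For linear systems, the whole spectrum is known to govern the speed of conjugate gradients \cite{AL}. We prove a statement of this kind for the nonsmooth problem \eqref{prob}, with matching upper and lower bounds.

\subsection{Notations and assumption}

We use Euclidean norms, and write $\|r\|_H^2=\ip{r}{Hr}$, $\log_+t=\max\{\log t,0\}$ and
\[
\Prox_{s,g_1}(w)=\argmin_y\ g_1(y)+\frac1{2s}\|y-w\|^2.
\]
The Lagrangian of \eqref{prob} is $\mathcal L(x,y,\lambda)=F(x,y)+\ip{\lambda}{Ax+By-b}$, and $F^*$ is the optimal value. The starting point is placed at the origin.

\begin{assumption}\label{ass}
The functions $f_1,g_1$ are proper, closed and convex, and $g_1-\frac\mu2\|\cdot\|^2$ is convex for a given $\mu\ge0$. The functions $f_2,g_2$ are convex, and their gradients are Lipschitz with given constants $L_{f_2},L_{g_2}\ge0$. The Lagrangian has a saddle point $(x^*,y^*,\lambda^*)$ with $\|x^*\|\le R_x$, $\|y^*\|\le R_y$ and $\|\lambda^*\|\le\Lambda$, where $R_x,R_y,\Lambda>0$ are given.
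\end{assumption}

The case $\mu=0$ is the merely convex case. The saddle point property gives
\begin{equation}\label{saddle}
F(x,y)-F^*\ge-\Lambda\|Ax+By-b\|\qquad\text{for all }x,y.
\end{equation}

\begin{definition}\label{def}
A \emph{linearized ADMM-type method} is a deterministic method that knows $A,B,b$ and the constants of Assumption \ref{ass}. In one iteration it may do each of the following once:
\begin{itemize}
\item[(i)] evaluate $f_2,g_2$ and their gradients;
\item[(ii)] minimize $f_1(x)+\ip wx+\phi(Ax)+\frac1{2s}\|x\|^2$, for a vector $w$, a number $s>0$ and a smooth convex penalty $\phi$ of its choice;
\item[(iii)] compute $\Prox_{s,g_1}(w)$ for a vector $w$ and a number $s>0$ of its choice.
\end{itemize}
In (ii) and (iii) it also receives the value of $f_1$ or $g_1$ at the solution. No other computation is counted.
\end{definition}

The methods of type (II) in \cite{HHF} belong to this class, with a quadratic $\phi$. Methods that keep the augmented term in the $y$-subproblem do not.

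Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $B$, extended by zeros. For $N\ge1$ define
\begin{gather}
e_N(B)=\max_{r\ge1}\ \exp(-N/r)\,(\sigma_1\cdots\sigma_r)^{1/r},\qquad
\delta_N=\min\Big\{\frac{\Lambda R_y\,e_N(B)}{N},\ \frac{\Lambda^2e_N(B)^2}{\mu N^2}\Big\},\nonumber\\
\varepsilon_N=\frac{L_{f_2}R_x^2+L_{g_2}R_y^2}{N^2}+\delta_N .\label{eps}
\end{gather}
The second entry of the minimum is omitted when $\mu=0$. Up to constant factors in the value and the index, $e_N(B)$ is the $N$-th entropy number of $B$ \cite{GKS}. We need only the elementary properties in Lemma \ref{le:ent}.

\subsection{Main contributions}

Under Assumption \ref{ass}, we prove the following.

$\bullet$ We construct a linearized ADMM-type method that reaches accuracy $\varepsilon_N$ in $\mathcal O(N)$ iterations (Theorem \ref{th:up}). The bound covers the Lagrangian residual, the objective residual and $\Lambda$ times the feasibility violation. It contains no dimension, no logarithmic factor and no dependence on $A$. A variant replaces subproblem (ii) by a proximal step on $f_1$. Its rate depends on the singular values of $[R_xA,\ R_yB]$ (Corollary \ref{co:full}).

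$\bullet$ For every $A$ and every $B\ne0$ with $\dim\ker B\ge2k+2$, we show that no linearized ADMM-type method can guarantee accuracy $\frac12\delta_{24(k+1)}$ in $k$ iterations (Theorem \ref{th:low}). If also $\dim\ker A\ge2k+2$, and $\mu=0$ or $L_{g_2}=0$, then $\varepsilon_k$ is the minimax rate, up to universal factors in the value and in $k$ (Corollary \ref{co:minimax}).

$\bullet$ We answer the question of \cite{HHF} for this class of methods (Corollary \ref{co:k2}). The rate $\mathcal O(1/k^2)$ is attainable with $\mu=0$, and $B$ enters the constant through $\max_jj\sigma_j$. This dependence is optimal whenever $\dim\ker B\ge2\rank B+2$. For $\mu>0$, the contribution of the constraint is $\mathcal O(\Lambda^2\|B\|_F^2/(\mu k^3))$.

Like the center-of-gravity method \cite{Levin,Newman}, our method requires exact moments of a log-concave distribution, and its numerical constants are large. Its purpose is to identify the optimal rate, and we make no claim about its practical efficiency.

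\subsection{Outlines}

Section \ref{sec:up} presents the method and its convergence analysis. Section \ref{sec:low} proves the lower bound. Section \ref{sec:conn} derives explicit rates and compares them with known ones, and Section \ref{sec:end} concludes. Standard facts are collected in the Appendix.

\section{Accelerated Linearized ADMM Based on a Centroid Multiplier}\label{sec:up}
\subsection{Formulation of algorithm}

Fix an integer $N\ge1$ and a positive $\varepsilon\ge\varepsilon_N$. We use $x/R_x$ and $y/R_y$ as variables, divide the objective by $\varepsilon$, and multiply the constraint by $\Lambda/\varepsilon$. This replaces $B$ by $\Lambda R_yB/\varepsilon$ and $\mu$ by $\mu R_y^2/\varepsilon$. We keep the same symbols for the scaled data. Then $\|x^*\|,\|y^*\|,\|\lambda^*\|\le1$, the gradients of $f_2,g_2$ are $N^2$-Lipschitz, and the target accuracy is $1$. The inequality $\varepsilon\ge\delta_N$ gives $e_N(B)\le N\sqrt{1+\mu}$. By Lemma \ref{le:ent}(a), this means
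\begin{equation}\label{spec}
\sum_i\log_+\frac{\sigma_i}{N\sqrt{1+\mu}}\le N .
\end{equation}

Set $\tau=3N\sqrt{1+\mu}$, $\eta=1/(500\sqrt N)$ and $S_0=\exp(-4N)$. The method runs in stages $j=1,2,\dots$ as long as $S_{j-1}<5$, with
\[
a_j=\min\Big\{\frac{S_{j-1}}8,\frac{\sqrt{S_{j-1}}}{4000N}\Big\},\quad S_j=S_{j-1}+a_j,\quad
q_j=\frac{1+\mu S_{j-1}}2,\quad \kappa_j=\frac{2N^2}{S_{j-1}}+\tau^2 .
\]
Put $a_0=a_1$. Since $q_j\ge\frac12$ and $(1+\mu)S_{j-1}\le10q_j$, we have
\begin{equation}\label{par}
a_{j-1}\le a_j\le\tfrac98a_{j-1},\qquad a_j^2\kappa_j\le\frac{2+9(1+\mu)S_{j-1}}{4000^2}\le\frac{q_j}{400^2}.
\end{equation}
Let $\mathcal V\subseteq\R^p$ be the span of the left singular vectors of $B$ with $\sigma_i>\tau$. Let $P$ be the orthogonal projector onto $\mathcal V$, and $Q=I-P$. Then $\|QB\|\le\tau$.

In Nesterov's second scheme \cite{Tseng,HHF}, the iterate is a weighted average of past subproblem solutions. We let the method revise the weights in the $y$-block after the fact. This freedom grows in the directions in which successive residuals differ, and it can be spent on correcting infeasibility. It takes over the role that strong convexity plays in \cite{HHF}.

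The method stores a total weight $S$, weighted sums $X\in\R^m$, $c\in\R^n$ and $\Phi\in\R$, and a polyhedral convex function $G$ with compact domain. The domain of $G$ is the set of admissible weighted sums $Y$ in the $y$-block, and $G(Y)$ bounds $Sg_1(Y/S)$ from above. In stage $j$, let $\ell_j$ be the linearization of $f_2(x)+g_2(y)$ at the extrapolated point $(\bar x_j,\bar y_j)$. Define
\begin{align*}
\rho(Y)&=AX+BY-Sb,\\
M(Y)&=\Phi+G(Y)+S\,\ell_j(X/S,Y/S)+\frac{\kappa_j}2\|Y-c\|^2+\frac12\|Q\rho(Y)\|^2,\\
U(\lambda)&=\min_Y\ M(Y)+\ip\lambda{\rho(Y)},\qquad\lambda\in\mathcal V.
\end{align*}
Denote the unique minimizer by $Y(\lambda)$. Let $\E$ be the expectation for the log-concave probability density on $\mathcal V$ proportional to $\exp(N(U(\lambda)-\frac12\|\lambda\|^2))$. If $\mathcal V=\{0\}$, we use the point mass at $0$. Let $\Sigma\in\R^{p\times p}$ be the covariance matrix of $\lambda$. The corrected sum, the multiplier and the penalty matrix are
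\begin{equation}\label{mom}
\bar Y=\E\,Y(\lambda),\qquad \hat\lambda=\rho(\bar Y),\qquad H=4N\Sigma+3Q .
\end{equation}
They depend only on stored data. As in the classical ADMM, the multiplier is an accumulated residual. Lemma \ref{le:psi} shows that $P\hat\lambda$ is also the centroid of the density.

Finally, let $\phi_\eta(t)=t^2/2$ for $0\le t\le\eta$ and $\phi_\eta(t)=\eta t-\eta^2/2$ for $t>\eta$. We use the convention $\eta/0=+\infty$. The method is Algorithm \ref{alg}. The initialization and each pass through the inner loop count as one iteration.

\begin{algorithm}[ht]
\caption{Accelerated linearized ADMM with a centroid multiplier}\label{alg}
{\bf Initialize:} $v=\Prox_{S_0,g_1}(-S_0\nabla g_2(0))$.\\
$u=\argmin_x\ f_1(x)+\ip{\nabla f_2(0)}x+\frac{S_0}2\|Ax+Bv-b\|^2+\frac1{2S_0}\|x\|^2$.\\
$(x_0,y_0)=(u,v)$, \ $(S,X,\Phi)=S_0(1,u,f_1(u))$, \ $\zeta=g_1(v)$.\\
$G(S_0v)=S_0\zeta$, and $G=+\infty$ elsewhere.\\
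\For{$j=1,2,\dots$ as long as $S_{j-1}<5$}{
$(\bar x_j,\bar y_j)=\frac{S_{j-1}}{S_j}(x_{j-1},y_{j-1})+\frac{a_j}{S_j}(u,v)$, \ $c=S_{j-1}y_{j-1}$, \ $a=a_j$, \ $q=q_j$.\\
\While{$S<S_j$}{
Compute $\hat\lambda$ and $H$ by \eqref{mom}.\\
$\tilde u=\argmin_x\ f_1(x)+\ip{\nabla f_2(\bar x_j)+A^T\hat\lambda}x+\frac1a\phi_\eta(a\|Ax+Bv-b\|_H)+\frac1{2a}\|x-u\|^2$.\\
$r=A\tilde u+Bv-b$, \ $\gamma=\min\{1,\eta/(a\|r\|_H)\}$, \ $\bar\lambda=\hat\lambda+\gamma aHr$.\\
$\tilde v=\Prox_{a/q,\,g_1}\big(v-\frac aq(\nabla g_2(\bar y_j)+B^T\bar\lambda)\big)$, \ $d=\tilde v-v$, \ $s=Bd$.\\
$\alpha=\min\{S_j-S,\ \eta/\|r\|_H,\ \eta/\|s\|_H\}$, \ $\omega=\alpha/a$.\\
$G(\cdot)\leftarrow\min_{|t|\le\alpha/4}\ G(\,\cdot-\alpha\tilde v-td)+\alpha g_1(\tilde v)+t(g_1(\tilde v)-\zeta)$.\\
$(S,X,c,\Phi)\leftarrow(S,X,c,\Phi)+\alpha(1,\tilde u,\tilde v,f_1(\tilde u))$.\\
$(u,v,\zeta)\leftarrow(1-\omega)(u,v,\zeta)+\omega(\tilde u,\tilde v,g_1(\tilde v))$.
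}
Compute $\bar Y$ by \eqref{mom} and set $(x_j,y_j)=(X,\bar Y)/S_j$.
}
\end{algorithm}

Reusing one gradient for several subproblems is the sliding idea of Lan \cite{Lan}. Averaging against an exponentially weighted density, and the log-determinant estimate for a Gaussian prior used below, come from online learning \cite{HAK,KN}.

\subsection{A single-step analysis}

Let $\nu$ be the centered Gaussian measure on $\mathcal V$ with covariance $P/N$. During stage $j$ we use the energy
\[
\mathcal E=\Psi-SF^*+\frac12\|u-x^*\|^2+\frac{q_j}2\|v-y^*\|^2,\qquad
\Psi=\Psi[M]=\frac1N\log\int\exp(NU)\,d\nu .
\]
Note that $\Psi[M]$ is nondecreasing in $M$. We drop the index $j$ when it is fixed, and a subscript $+$ marks a quantity after one iteration.

Let $D=\kappa I+B^TQB$, so that $\kappa I\preceq D\preceq2\kappa I$. Since $M-\frac12\|\cdot\|_D^2$ is convex,
\begin{equation}\label{sc}
M(Y)+\ip\lambda{\rho(Y)}\ge U(\lambda)+\tfrac12\|Y-Y(\lambda)\|_D^2\qquad\text{for all }Y.
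\end{equation}
We first check that the revised weights are legitimate.

\begin{lemma}\label{le:G}
Throughout the algorithm, $G(Y)\ge Sg_1(Y/S)$ for all $Y$, and $\Phi\ge Sf_1(X/S)$.
\end{lemma}
\begin{proof}
The second claim is Jensen's inequality. For the first, let $\mathcal K$ be the epigraph of $g_1$. The points $v^\sharp=(v,\zeta)$ and $\tilde v^\sharp=(\tilde v,g_1(\tilde v))$ lie in $\mathcal K$ by convexity. Put $d^\sharp=\tilde v^\sharp-v^\sharp$. Then $G(Y)=\min\{z:(Y,z)\in\mathcal Z\}$, where initially $\mathcal Z=\{S_0v^\sharp\}$, and
\[
\mathcal Z_+=\mathcal Z+\alpha\tilde v^\sharp+[-\alpha/4,\alpha/4]\,d^\sharp.
\]
We prove by induction that
\[
\mathcal Z\subseteq\beta v^\sharp+(S-\beta)\mathcal K,\qquad\text{where}\quad
\beta=\frac12\Big(a_{j-1}+(a_j-a_{j-1})\frac{S-S_{j-1}}{a_j}\Big).
\]
This implies $\mathcal Z\subseteq S\mathcal K$, which is the claim.

The inclusion holds initially, and $\beta$ does not jump between stages. For $|t|\le\alpha/4$,
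\[
\beta v^\sharp+\alpha\tilde v^\sharp+td^\sharp-\beta_+v^\sharp_+=(\alpha-\beta_++\beta)v^\sharp+(\alpha+t-\beta_+\omega)d^\sharp .
\]
By \eqref{par}, $\frac49\alpha\le\beta_+\omega\le\frac12\alpha$ and $0\le\beta_+-\beta\le\frac1{18}\alpha$. Hence
\[
0\le\alpha+t-\beta_+\omega\le\alpha-\beta_++\beta.
\]
The right-hand side of the identity therefore belongs to $(\alpha-\beta_++\beta)\mathcal K$, and the induction is complete.
\end{proof}

\begin{lemma}\label{le:psi}
The following statements hold.
\begin{itemize}
\item[(a)] $\Psi[M+\pi]\le\Psi[M]+\pi(\bar Y)$ for every affine function $\pi$.
\item[(b)] For every $w\in\R^n$,
\[
\E\exp\big(N\ip w{Y(\lambda)-\bar Y}\big)\le\exp\big(\tfrac N2\|w\|^2_{D^{-1}}\big),\qquad
\Var\ip w{Y(\lambda)}\le\tfrac1N\|w\|_{D^{-1}}^2 .
\]
\item[(c)] $\E\lambda=P\rho(\bar Y)$, and $M(\bar Y)+\frac12\|P\rho(\bar Y)\|^2\le\Psi+2$.
\end{itemize}
\end{lemma}
\begin{proof}
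(a) The function
\[
(t,\lambda)\mapsto\min_Y\{M(Y)+t\pi(Y)+\ip\lambda{\rho(Y)}\}-\tfrac12\|\lambda\|^2
\]
is jointly concave. By Pr\'ekopa's theorem (Lemma \ref{le:lc}(a)), $t\mapsto\Psi[M+t\pi]$ is concave. The inner minimum has derivative $\pi(Y(\lambda))$ at $t=0$. It is Lipschitz in $t$, uniformly in $\lambda$, because the domain of $G$ is compact. Hence the derivative of $\Psi[M+t\pi]$ at $t=0$ is $\E\,\pi(Y(\lambda))=\pi(\bar Y)$, and (a) follows.

(b) Take $\pi(Y)=\ip w{Y-\bar Y}$. By \eqref{sc}, the inner minimum at $t=1$ is at least $U(\lambda)+\pi(Y(\lambda))-\frac12\|w\|_{D^{-1}}^2$. Part (a) now gives the first bound. Replacing $w$ by $tw$ and letting $t\to0$ gives the second.

(c) Put $W=U-\frac12\|\cdot\|^2$ and $r_0=\dim\mathcal V$. The gradient $\nabla U(\lambda)=P\rho(Y(\lambda))$ is bounded and continuous. Integration by parts gives
\[
\E\nabla W=0,\qquad \E\ip\lambda{\nabla W}=-r_0/N.
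\]
The first identity says that $\E\lambda=P\rho(\bar Y)$. Since $M(Y(\lambda))+\frac12\|\lambda\|^2=W-\ip\lambda{\nabla W}$, Jensen's inequality yields
\[
M(\bar Y)+\tfrac12\|P\rho(\bar Y)\|^2\le\max W+r_0/N .
\]
Let $\lambda^\circ$ maximize $W$. By \eqref{sc} and $D\succeq\tau^2I$,
\[
W(\lambda)\ge\max W-\tfrac12\|\lambda-\lambda^\circ\|^2-\tfrac1{2\tau^2}\|B^T(\lambda-\lambda^\circ)\|^2.
\]
Evaluating the Gaussian integral, we obtain
\[
\Psi\ge\max W-\frac1{2N}\sum_{i\le r_0}\log\Big(1+\frac{\sigma_i^2}{\tau^2}\Big).
\]
For $\sigma_i>\tau$ we have $1+\frac12\log(1+\sigma_i^2/\tau^2)\le2\log(3\sigma_i/\tau)$. By \eqref{spec}, the sum of these terms is at most $2N$. This proves (c).
\end{proof}

The next lemma is the main step. It shows that when the linearization error $\|s\|_H$ is too large to be absorbed by the proximal term, the new freedom in the weights lowers $\Psi$ by an amount of first order in $\|s\|_H$. Write
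\[
\tilde r=r+s=A\tilde u+B\tilde v-b,\qquad\tilde F=f_1(\tilde u)+g_1(\tilde v)+\ell_j(\tilde u,\tilde v).
\]
Let $\iota=1$ if $\|s\|_H>100\sqrt\kappa\|d\|$, and $\iota=0$ otherwise.

\begin{lemma}\label{le:step}
Every inner iteration satisfies
\[
\Psi_+\le\Psi+\alpha\tilde F+\alpha\ip{\hat\lambda}{\tilde r}+\frac{\alpha^2}2\|\tilde r\|_H^2-2\iota\eta\alpha\|s\|_H .
\]
\end{lemma}
\begin{proof}
For $|t|\le\alpha/4$, insert $Y(\lambda)+\alpha\tilde v+td$ in the definition of $U_+(\lambda)$. The expression $S\ell_j(X/S,Y/S)$ is linear in $(S,X,Y)$. Expanding the two squares, we get
\begin{equation}\label{Uplus}
U_+(\lambda)\le U(\lambda)+\alpha\tilde F+\alpha\ip{\hat\lambda}{\tilde r}+\frac{\alpha^2}2\|Q\tilde r\|^2+\frac{Z(\lambda)}N+tT(\lambda)+\frac{t^2}2\|d\|_D^2 .
\end{equation}
Here we used $\hat\lambda=\E\lambda+Q\rho(\bar Y)$, and we set $Z=Z_1+Z_2$ with
\begin{gather*}
Z_1=N\alpha\ip{\lambda-\E\lambda}{\tilde r},\qquad Z_2=N\alpha\ip{B^TQ\tilde r}{Y(\lambda)-\bar Y},\\
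T=T_0+\ip\lambda s+\ip{Dd}{Y(\lambda)-\bar Y}.
\end{gather*}
The number $T_0$ does not depend on $\lambda$, and its value will not matter.

The choice of $\alpha$ gives $\alpha\|\tilde r\|_H\le2\eta$. The variable $Z_1$ is centered and log-concave, with variance $N^2\alpha^2\|\tilde r\|_\Sigma^2\le N\eta^2=500^{-2}$. Since $\|B^TQ\tilde r\|_{D^{-1}}\le\|Q\tilde r\|$, Lemma \ref{le:psi}(b) gives $\Var Z_2\le N\alpha^2\|Q\tilde r\|^2\le400^{-2}$. Thus $Z$ is centered, with standard deviation at most $1/200$. By Lemma \ref{le:lc}(c) and Lemma \ref{le:psi}(b),
\[
\E\exp Z\le\big(\E\exp(2Z_1)\,\E\exp(2Z_2)\big)^{1/2}\le\exp\chi,
\]
where
\[
\chi=2N^2\alpha^2\|\tilde r\|_\Sigma^2+N\alpha^2\|Q\tilde r\|^2=\frac{N\alpha^2}2\big(\|\tilde r\|_H^2-\|Q\tilde r\|^2\big)\le10^{-5}.
\]
Since $\Psi_+-\Psi=\frac1N\log\E\exp(N(U_+-U))$, the choice $t=0$ in \eqref{Uplus} proves the lemma for $\iota=0$.

Now let $\iota=1$, and let $\varsigma=\|s\|_\Sigma$ be the standard deviation of $\ip\lambda s$. From $\|Qs\|^2\le\kappa\|d\|^2<10^{-4}\|s\|_H^2$ we obtain
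\[
0.49\|s\|_H\le\sqrt N\varsigma\le0.5\|s\|_H,\qquad
\Var\ip{Dd}{Y(\lambda)}\le\frac{2\kappa\|d\|^2}N\le\frac{\varsigma^2}{1000}.
\]
By Lemma \ref{le:lc}(b), the event $|T_0+\ip\lambda s|<\varsigma/4$ has probability at most $1/2$. By Chebyshev's inequality, the event $|\ip{Dd}{Y(\lambda)-\bar Y}|>\varsigma/8$ has probability at most $0.064$, and the event $Z<-0.1$ has probability at most $0.0025$. So with probability at least $0.43$ we have both $|T|\ge\varsigma/8$ and $\exp Z\ge0.9$. Put $\theta=N\alpha\varsigma/32\le1/32000$. Then
\[
\E\exp\big(Z-\tfrac{N\alpha}4|T|\big)\le\exp\chi-0.43\cdot0.9\,(1-\exp(-\theta))\le\exp(\chi-\theta/3).
\]
For each $\lambda$, choose $t=-\frac\alpha4\operatorname{sign}T(\lambda)$ in \eqref{Uplus}. Compared with the bound for $\iota=0$, we gain
\[
\frac\theta{3N}=\frac{\alpha\varsigma}{96}\ge\frac52\eta\alpha\|s\|_H,
\]
and we lose at most
\[
\frac{\alpha^2}{32}\|d\|_D^2\le\frac{\alpha^2\|s\|_H^2}{160000}\le\frac12\eta\alpha\|s\|_H .
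\]
This proves the lemma.
\end{proof}

\begin{lemma}\label{le:energy}
Every inner iteration satisfies
\[
\mathcal E_+-\mathcal E\le-\frac{3\omega}8\big(\|\tilde u-u\|^2+q\|d\|^2\big)-\frac{\mu\alpha}2\|\tilde v-y^*\|^2-\frac{\alpha^2}4\big(\|r\|_H^2+\|s\|_H^2\big).
\]
\end{lemma}
\begin{proof}
The gradient of $r\mapsto\frac1a\phi_\eta(a\|r\|_H)$ is $\gamma aHr$. Therefore
\[
\tilde u=\Prox_{a,f_1}\big(u-a(\nabla f_2(\bar x_j)+A^T\bar\lambda)\big),
\]
so both blocks take a proximal step with the same multiplier $\bar\lambda$. Compare the two proximal objectives with their values at $x^*$ and $y^*$. Using their strong convexity, the equality $Ax^*+By^*=b$ and the inequality $\ell_j(x^*,y^*)\le f_2(x^*)+g_2(y^*)$, we get
\begin{align*}
a\big(\tilde F+\ip{\bar\lambda}{\tilde r}-F^*\big)\le{}&\tfrac12\big(\|u-x^*\|^2-\|\tilde u-x^*\|^2-\|\tilde u-u\|^2\big)\\
&+\tfrac q2\big(\|v-y^*\|^2-\|\tilde v-y^*\|^2-\|d\|^2\big)-\tfrac{\mu a}2\|\tilde v-y^*\|^2 .
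\end{align*}
Multiply by $\omega\in(0,1]$, use convexity of the squared norm for $u_+$ and $v_+$, and add Lemma \ref{le:step}. This gives
\begin{equation}\label{E1}
\mathcal E_+-\mathcal E\le-\frac\omega2\big(\|\tilde u-u\|^2+q\|d\|^2\big)-\frac{\mu\alpha}2\|\tilde v-y^*\|^2+I,
\end{equation}
where $I=\alpha\ip{\hat\lambda-\bar\lambda}{\tilde r}+\frac{\alpha^2}2\|\tilde r\|_H^2-2\iota\eta\alpha\|s\|_H$.

Let $\bar r=a\|r\|_H$ and $\bar s=a\|s\|_H$. By construction, $\omega\le\gamma\le1$, $\gamma\bar r\le\eta$ and $\omega\bar s\le\eta$. Hence
\begin{align*}
I&=-\omega\big(\gamma-\tfrac\omega2\big)\bar r^2-\omega(\gamma-\omega)a^2\ip{Hr}s+\tfrac12\omega^2\bar s^2-2\iota\eta\omega\bar s\\
&\le-\tfrac12\gamma\omega\bar r^2+\gamma\omega\bar r\bar s+\tfrac12\omega^2\bar s^2-2\iota\eta\omega\bar s .
\end{align*}
If $\iota=1$, then
\[
I\le-\tfrac12\gamma\omega\bar r^2-\tfrac12\eta\omega\bar s\le-\tfrac12\omega^2(\bar r^2+\bar s^2).
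\]
If $\iota=0$, then $\bar s^2\le q\|d\|^2/16$ by \eqref{par}. With $\bar r\bar s\le\frac14\bar r^2+\bar s^2$, we obtain
\[
I\le-\tfrac14\omega^2(\bar r^2+\bar s^2)+\tfrac74\omega\bar s^2\le-\tfrac14\omega^2(\bar r^2+\bar s^2)+\tfrac18\omega q\|d\|^2 .
\]
In both cases the claim follows from \eqref{E1}.
\end{proof}

\subsection{Convergence analysis}

\begin{theorem}\label{th:up}
Suppose that Assumption \ref{ass} holds. Let $N\ge1$ be an integer, and let $\varepsilon>0$ satisfy $\varepsilon\ge\varepsilon_N$, with $\varepsilon_N$ as in \eqref{eps}. Then Algorithm \ref{alg} stops after at most $4\cdot10^6N$ iterations. In the original scaling, its last iterate $(x,y)$ satisfies
\begin{align*}
&\mathcal L(x,y,\lambda^*)-\mathcal L(x^*,y^*,\lambda^*)\le\varepsilon,\\
&\|Ax+By-b\|\le\varepsilon/\Lambda,\\
&|F(x,y)-F^*|\le\varepsilon .
\end{align*}
\end{theorem}
\begin{proof}
We work with the scaled problem. Let $\mathcal E_j$ be the energy at the start of stage $j$.

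\emph{Step 1: the initial energy.} We have $S_0N^2\le1$. Comparing the two initial subproblems with $y^*$ and $x^*$, and using the descent lemma for $g_2$ and $f_2$, we get
\begin{align*}
S_0(g(v)-g(y^*))+\tfrac{1+\mu S_0}2\|v-y^*\|^2&\le\tfrac12,\\
S_0(f(u)-f(x^*))+\tfrac{S_0^2}2\|Au+Bv-b\|^2+\tfrac12\|u-x^*\|^2&\le\tfrac12+\tfrac{S_0^2}2\|B(v-y^*)\|^2 .
\end{align*}
By \eqref{spec}, $\|B\|\le N\exp(N)\sqrt{1+\mu}$. Hence $S_0^2\|B\|^2\le S_0(1+\mu)/2\le q_1$. At the start of stage $1$ the function $U$ is affine, and a Gaussian integral gives $\Psi=S_0F(u,v)+\frac12S_0^2\|Au+Bv-b\|^2$. Adding the two inequalities yields $\mathcal E_1\le1$.

\emph{Step 2: estimates within a stage.} Consider stage $j$ after finitely many iterations, indexed by $i$. Let $w_i=(u_i,v_i)$ be the pair $(u,v)$ before iteration $i$. Put $\tilde w_i=(\tilde u_i,\tilde v_i)$, $\bar z=(\bar x_j,\bar y_j)$, and
\[
\Omega=\sum_i\omega_i\le1,\qquad V=\sum_i\omega_i\big(\|\tilde u_i-u_i\|^2+q\|d_i\|^2\big).
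\]
Let $n_j$ be the number of these iterations that do not finish the stage. Each of them has $\alpha\max\{\|r\|_H,\|s\|_H\}=\eta$. By Lemma \ref{le:energy},
\begin{equation}\label{within}
\mathcal E\le\mathcal E_j-\frac38V-\frac{\mu a}2\sum_i\omega_i\|\tilde v_i-y^*\|^2-\frac{\eta^2}4n_j .
\end{equation}

Put $\Delta=\frac{N^2}S\|(X,c)-S\bar z\|^2$ and $(x,y)=(X,\bar Y)/S$. The descent lemma and the bound $N^2/S\le\kappa/2$ give
\begin{equation}\label{desc}
S\big(f_2(x)+g_2(y)\big)\le S\ell_j(x,y)+\frac\kappa2\|\bar Y-c\|^2+\Delta .
\end{equation}
The update rules imply
\begin{align}
(X,c)-S\bar z&=a\sum_i\omega_i(\tilde w_i-w_1)+a(1-\Omega)(\bar z-w_1),\nonumber\\
\sum_i\omega_i(\tilde w_i-w_1)&=\sum_i\omega_i\Big(1+\sum_{l>i}\omega_l\Big)(\tilde w_i-w_i).\label{avg}
\end{align}
Since $q\ge\frac12$, the vector \eqref{avg} has squared norm at most $8V$. As $N^2a^2/S\le4000^{-2}$, it follows that
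\begin{equation}\label{Delta}
\Delta\le\tfrac18V+(1-\Omega)\|\bar z-w_1\|^2 .
\end{equation}
Let
\[
\Theta=S(F(x,y)-F^*)+\tfrac12S^2\|Ax+By-b\|^2.
\]
By \eqref{saddle}, $\Theta\ge-\frac12$. Lemma \ref{le:G}, Lemma \ref{le:psi}(c) and \eqref{desc} give $\Theta\le\mathcal E+\Delta+2$. Combining this with \eqref{within} and \eqref{Delta}, we find
\begin{equation}\label{key}
-\tfrac12\le\Theta\le\mathcal E_j+2+(1-\Omega)\|\bar z-w_1\|^2-\tfrac14\eta^2n_j .
\end{equation}
In particular $n_j$ is bounded, so every stage ends.

\emph{Step 3: passing to the next stage.} At the end of stage $j$ we have $\Omega=1$ and $(x,y)=(x_j,y_j)$. Starting stage $j+1$ replaces $\ell_j,\kappa_j,c$ by $\ell_{j+1},\kappa_{j+1},\bar Y$. Since $\kappa_{j+1}\le\kappa_j$, the new function $M$ is at most the old one plus
\[
\pi(Y)=S(\ell_{j+1}-\ell_j)(X/S,Y/S)+\frac{\kappa_j}2\big(\|Y-\bar Y\|^2-\|Y-c\|^2\big).
\]
This function is affine. Because $\ell_{j+1}\le f_2+g_2$, inequalities \eqref{desc} and \eqref{Delta} give $\pi(\bar Y)\le\Delta\le V/8$. By Lemma \ref{le:psi}(a), $\Psi$ increases by at most $V/8$.

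The weight $q$ increases by $\mu a/2$. The current $v$ equals $v_1+\sum_i\omega_id_i$, so \eqref{avg} gives $\|v-\sum_i\omega_i\tilde v_i\|\le\sum_i\omega_i\|d_i\|$. Therefore
\[
\frac{\mu a}4\|v-y^*\|^2\le\frac{\mu a}2\sum_i\omega_i\|\tilde v_i-y^*\|^2+\frac{\mu a}2\sum_i\omega_i\|d_i\|^2 .
\]
The last term is at most $V/8$, because $\mu a/2\le\mu S_{j-1}/16\le q/8$. Together with \eqref{within}, these bounds show that
\[
\mathcal E_{j+1}\le\mathcal E_j-\tfrac14\eta^2n_j.
\]

\emph{Step 4: conclusion.} Each stage either multiplies $S$ by $9/8$ or increases $\sqrt S$ by at least $1/(8400N)$. Hence the number $J$ of stages is at most $2\cdot10^4N$. Applying \eqref{key} at the end of the last stage, we obtain
\[
-\frac12\le\Theta\le3-\frac{\eta^2}4\sum_{j=1}^Jn_j .
\]
Thus $\sum_jn_j\le14/\eta^2=3.5\cdot10^6N$. The total number of iterations, $1+J+\sum_jn_j$, is at most $4\cdot10^6N$.

Finally, $S_J\ge5$ and $2t\le\frac12t^2+2$ for all $t$. Therefore
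\[
F(x_J,y_J)-F^*+2\|Ax_J+By_J-b\|\le\frac{\Theta+2}{S_J}\le1 .
\]
With \eqref{saddle} and $\|\lambda^*\|\le1$, this gives the three bounds for the scaled problem. Undoing the scaling finishes the proof.
\end{proof}

\begin{remark}
The horizon need not be fixed in advance. Run the algorithm for $N=1,2,4,\dots$ and report the result of the last completed run. Since $\varepsilon_N$ is nonincreasing, the error after $k\ge C$ iterations is at most $\varepsilon_{\lfloor k/C\rfloor}$, with a universal constant $C$. Here we exclude the degenerate case $\varepsilon_N=0$.
\end{remark}

\subsection{Reduction to a fully linearized method}

The penalty in the $x$-subproblem can make it harder than a proximal step, even when $A=I$. It can be avoided by linearizing both blocks.

\begin{corollary}\label{co:full}
Suppose that Assumption \ref{ass} holds, with $\mu=0$ allowed, and let $K=[R_xA,\ R_yB]\ne0$. For every $N\ge1$ there is a method with the following properties. It performs at most $4\cdot10^6N$ iterations. Each iteration uses at most one gradient of $f_2$ and of $g_2$, and one proximal step, with its function value, on $f_1$ and on $g_1$. Its output satisfies the three bounds of Theorem \ref{th:up} with
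\[
\varepsilon=\frac{2\max\{L_{f_2}R_x^2,L_{g_2}R_y^2\}}{N^2}+\frac{\sqrt2\,\Lambda\,e_N(K)}N .
\]
\end{corollary}
\begin{proof}
Apply Theorem \ref{th:up} with an empty first block and with $(x/R_x,y/R_y)$ as the second block. Its matrix is $K$ and its radius is $\sqrt2$. The first subproblem disappears, and the second splits into two independent proximal steps.
\end{proof}

\section{A Matching Lower Bound for Every Spectrum}\label{sec:low}

The proof has two parts. We first build an adversary in the multiplier space whose answers respect the singular values of $B$. We then show that one proximal step reveals no more than one answer of this adversary. The first part adapts the coordinate bisection of Nemirovski and Yudin \cite{NY}. The second uses a chain of adaptively chosen orthonormal vectors, as in \cite{NY,WS,OX}. The difference is that $B$ is prescribed, so the images of these vectors under $B$ must be controlled too.

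\subsection{An adversary in the multiplier space}

Let $k\ge1$, $N=24(k+1)$ and $h=((k+1)(1+\mu))^{-1/2}$.

\begin{lemma}\label{le:adv}
Suppose that $\sum_i\log_+\big(\sigma_i/(N\sqrt{1+\mu})\big)\ge N$. There is a rule that answers points $\lambda_1,\dots,\lambda_k\in\R^p$, presented one at a time, by affine functions $\psi_j(\lambda)=c_j+\ip\lambda{r_j}$ with the following properties. Setting $\psi_0\equiv2$ and $\psi_{k+1}\equiv0$,
\begin{itemize}
\item[(a)] $\psi_l(\lambda_j)\ge\psi_j(\lambda_j)$ whenever $1\le j<l\le k+1$;
\item[(b)] there is $\lambda^*$ with $\|\lambda^*\|\le1$ and $\psi_j(\lambda^*)\ge2$ for $0\le j\le k$;
\item[(c)] the vectors $d_j=(r_j-r_{j-1})/h$ satisfy $\sum_{j=1}^{k+1}d_jd_j^T\preceq\frac12BB^T$.
\end{itemize}
\end{lemma}
\begin{proof}
Use coordinates $\lambda^i$ in an orthonormal basis of left singular vectors of $B$. For each coordinate we keep a center $m_i$, a slope $s_i$ and a width $t_i$. Initially
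\[
m_i=0,\qquad s_i=\frac{h\sigma_i}3,\qquad t_i=\frac3{4\sqrt{k+1}} .
\]
Call $i$ \emph{live} if $s_it_i\ge6$, and let $E_i(\lambda)=s_i(t_i/3+|\lambda^i-m_i|)$.

Given $\lambda_j$, choose a live $i$ that maximizes $E_i(\lambda_j)$. Choose $\varsigma\in\{-1,1\}$ with $\varsigma(\lambda_j^i-m_i)\ge0$, and answer
\[
\psi_j(\lambda)=-s_i\big(t_i/3+\varsigma(\lambda^i-m_i)\big).
\]
Then replace $(m_i,s_i,t_i)$ by $(m_i-\varsigma t_i,\ s_i/4,\ t_i/4)$.

After $l$ uses, coordinate $i$ is live exactly when $16^l\le\sigma_i/(N\sqrt{1+\mu})$. By hypothesis, at least $N/\log16>k$ uses are available in total. So the rule is well defined.

(a) An update does not increase $E_i$ at any point, because
\[
\frac{s_i}4\Big(\frac{t_i}{12}+t_i+|\lambda^i-m_i|\Big)\le s_i\Big(\frac{t_i}3+|\lambda^i-m_i|\Big).
\]
Also, the set of live coordinates only shrinks. Each answer is at least $-E_i$ for the coordinate it uses. Hence every later answer is, at $\lambda_j$, at least minus the maximum computed at step $j$. That number is $\psi_j(\lambda_j)$, and it is nonpositive. This proves (a).

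(b) Let $\lambda^*$ be the vector of final centers. It has at most $k$ nonzero entries, each of size at most $1/\sqrt{k+1}$. So $\|\lambda^*\|\le1$. Consider the coordinate $i$ and the values $m_i,s_i,t_i,\varsigma$ used at step $j$. The updates after step $j$ move this center by at most $t_i/3$ in total. Therefore $\varsigma((\lambda^*)^i-m_i)\le-2t_i/3$, and $\psi_j(\lambda^*)\ge s_it_i/3\ge2$.

(c) Each $r_j$ is a multiple of a basis vector, and the slopes used in one coordinate decrease by the factor $4$. Since $r_0=r_{k+1}=0$,
\[
\sum_jd_jd_j^T\preceq\frac4{h^2}\sum_jr_jr_j^T\preceq4\cdot\frac{16}{15}\cdot\frac19BB^T\preceq\frac12BB^T.\qedhere
\]
\end{proof}

\subsection{Complexity analysis}

\begin{theorem}\label{th:low}
Let $k\ge1$, let $A$ be arbitrary, and let $B\neq0$ satisfy $\dim\ker B\ge2k+2$. Fix $\mu\ge0$ and $R_x,R_y,\Lambda>0$. For every linearized ADMM-type method there is an instance satisfying Assumption \ref{ass}, with these matrices and with $b=0$, $f_2=0$ and $g_2=0$, such that the output $(x,y)$ after $k$ iterations obeys
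\[
\mathcal L(x,y,\lambda^*)-\mathcal L(x^*,y^*,\lambda^*)>\tfrac12\,\delta_{24(k+1)} .
\]
The same lower bound holds for $|F(x,y)-F^*|+\Lambda\|Ax+By-b\|$.
\end{theorem}
\begin{proof}
Let $N=24(k+1)$, and scale as in Section \ref{sec:up} with $\varepsilon=\delta_N/2$. The scaled data satisfy $1\le e_N(B)^2/(4N^2)$ and $\mu\le e_N(B)^2/(2N^2)$. Hence $e_N(B)>N\sqrt{1+\mu}$, and Lemma \ref{le:adv} applies by Lemma \ref{le:ent}(a). We must produce a Lagrangian residual larger than $1$.

\emph{Step 1: the form of the instance.} Let $f_1$ be the indicator function of $\{0\}$. Then operations (i) and (ii) of Definition \ref{def} carry no information about $g_1$. We will choose orthonormal vectors $\xi_1,\dots,\xi_{k+1}\in\R^n$ with $B\xi_j=d_j$. Put
\[
z_0=0,\qquad z_j=h(\xi_1+\dots+\xi_j),
\]
so that $Bz_j=r_j$. These points are the vertices of a simplex. Let $\Gamma$ be affine on this simplex with $\Gamma(z_j)=c_j$, and $+\infty$ outside it. Set $g_1=\Gamma+\frac\mu2\|\cdot\|^2$.

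\emph{Step 2: choosing the vectors.} We maintain a subspace $\mathcal X\subseteq\R^n$, initially $\R^n$, from which all future vectors are taken. Before query $j$, it is orthogonal to $\xi_1,\dots,\xi_{j-1}$, it has codimension at most $2(j-1)$, and its orthogonal projector $\Pi$ satisfies
\begin{equation}\label{inv}
B\Pi B^T=BB^T-\sum_{l<j}d_ld_l^T .
\end{equation}
The $j$-th proximal query asks for the minimizer of
\begin{equation}\label{query}
\Gamma(y)+\ip{w_j}y+\frac{\beta_j}2\|y\|^2
\end{equation}
for some $w_j\in\R^n$ and $\beta_j>0$. Decompose $\Pi w_j=\Pi B^T\lambda_j+w'$ with $w'\in\mathcal X\cap\ker B$. Replace $\mathcal X$ by $\mathcal X\cap\{w'\}^\perp$. Since $Bw'=0$, this preserves \eqref{inv}, and now
\begin{equation}\label{eff}
\ip{w_j}\xi=\ip{\lambda_j}{B\xi}\qquad\text{for all }\xi\in\mathcal X .
\end{equation}
Present $\lambda_j$ to the rule of Lemma \ref{le:adv}. This determines $\psi_j$ and $d_j$. By \eqref{inv} and Lemma \ref{le:adv}(c),
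\[
B\Pi B^T\succeq\tfrac12BB^T+d_jd_j^T\succeq2d_jd_j^T.
\]
Hence $B\xi=d_j$ has a solution in $\mathcal X$, and the shortest solution has squared norm at most $\frac12$. Moreover, $\dim(\mathcal X\cap\ker B)\ge\dim\ker B-2k\ge2$. So there are infinitely many unit solutions in $\mathcal X$. Choose one as $\xi_j$, and replace $\mathcal X$ by $\mathcal X\cap\{\xi_j\}^\perp$. Then \eqref{inv} holds for $j+1$.

We answer the query with the minimizer of \eqref{query} over $\operatorname{conv}\{z_0,\dots,z_j\}$ and the value of $g_1$ there. Both are determined by the choices made so far.

After $k$ queries the method outputs $(x,y)$. As above, $B\xi=d_{k+1}$ has infinitely many unit solutions in $\mathcal X$. They are orthogonal to $\xi_1,\dots,\xi_k$, so at most two of them lie in $\operatorname{span}\{y,\xi_1,\dots,\xi_k\}$. Choose $\xi_{k+1}$ outside this span.

\emph{Step 3: the answers are correct.} For $l>j$, the vector $z_l-z_j$ lies in the subspace of \eqref{eff}. By Lemma \ref{le:adv}(a),
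\[
\big(c_l+\ip{w_j}{z_l}\big)-\big(c_j+\ip{w_j}{z_j}\big)=\psi_l(\lambda_j)-\psi_j(\lambda_j)\ge0 .
\]
Take any point of the simplex, and move the weights of all vertices $z_l$ with $l>j$ to $z_j$. This does not increase the first two terms of \eqref{query}. It does not increase the third either, since the move is the orthogonal projection onto $\operatorname{span}\{\xi_1,\dots,\xi_j\}$. So the unique minimizer of \eqref{query} lies in $\operatorname{conv}\{z_0,\dots,z_j\}$. Thus every answer agrees with the final function $g_1$.

\emph{Step 4: the residual.} Put $x^*=0$ and $y^*=z_{k+1}$, and take $\lambda^*$ from Lemma \ref{le:adv}(b). Then $By^*=0$ and $\|y^*\|^2=1/(1+\mu)\le1$. Let $y'$ be a point of the simplex with weight $\theta$ on $z_{k+1}$. Then
\[
\Gamma(y')+\ip{\lambda^*}{By'}\ge2(1-\theta).
\]
Each coordinate $\ip{y'}{\xi_j}$ is at least $h\theta$, so $\|y'\|^2\ge\theta^2\|y^*\|^2\ge(2\theta-1)\|y^*\|^2$. Therefore
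\[
\mathcal L(0,y',\lambda^*)-\mathcal L(0,y^*,\lambda^*)\ge\Big(2-\frac\mu{1+\mu}\Big)(1-\theta).
\]
In particular, $(x^*,y^*,\lambda^*)$ is a saddle point, and Assumption \ref{ass} holds.

If $F(x,y)=+\infty$, there is nothing to prove. Otherwise $x=0$ and $y$ lies in the simplex. The choice of $\xi_{k+1}$ forces $\theta=0$ for $y$, so the residual exceeds $1$. The last assertion follows from $\|\lambda^*\|\le\Lambda$ in the original scaling.
\end{proof}

For fixed $A$, $B$ and constants in Assumption \ref{ass}, let $\mathcal R_k$ be the infimum, over all linearized ADMM-type methods, of the worst-case Lagrangian residual after $k$ iterations.

\begin{corollary}\label{co:minimax}
There are universal constants $c,C>0$ with the following property. Suppose that $k\ge C$, that $\ker A$ and $\ker B$ have dimension at least $2k+2$, and that $\mu=0$ or $L_{g_2}=0$. Then
\[
c\,\varepsilon_{24(k+1)}\le\mathcal R_k\le\varepsilon_{\lfloor k/C\rfloor}.
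\]
\end{corollary}
\begin{proof}
The upper bound is Theorem \ref{th:up}, and the term $\delta_{24(k+1)}$ in the lower bound comes from Theorem \ref{th:low}. For the remaining term we use a classical bound \cite{NY,Drori}. In dimension at least $2k+2$, every deterministic method with $k$ first-order queries has error at least $c'LR^2/k^2$ on some convex function with an $L$-Lipschitz gradient and a minimizer of norm at most $R$. Here $c'>0$ is universal.

Let $f_2$ be such a function of the projection of $x$ onto $\ker A$. Take $f_1=0$, $g=g_1=\frac\mu2\|\cdot\|^2$, $b=0$ and $\lambda^*=0$. This gives $\mathcal R_k\ge c'L_{f_2}R_x^2/k^2$. If $\mu=0$, the same construction for $g_2$ on $\ker B$ gives $\mathcal R_k\ge c'L_{g_2}R_y^2/k^2$. Averaging the three lower bounds proves the claim.
\end{proof}

\begin{remark}
Some condition on the null space is necessary. If $A=0$ and $B$ is invertible, the constraint determines $y$ without any query. The condition does not restrict the nonzero singular values, since it can be met by appending zero columns.
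\end{remark}

\section{Connections to existing accelerated methods}\label{sec:conn}

We first return to the question of \cite{HHF}. Let $\|B\|_{1,\infty}=\max_jj\sigma_j$. This quantity is at most the nuclear norm of $B$.

\begin{corollary}\label{co:k2}
Suppose that Assumption \ref{ass} holds and $B\ne0$.
\begin{itemize}
\item[(a)] For every $\mu\ge0$, the conclusions of Theorem \ref{th:up} hold with
\[
\varepsilon=\frac{L_{f_2}R_x^2+L_{g_2}R_y^2+\Lambda R_y\|B\|_{1,\infty}}{N^2}.
\]
\item[(b)] Let $\mu=0$ and $\dim\ker B\ge2\rank B+2$. If $\mathcal R_k\le C_0/k^2$ for $1\le k\le\rank B$, then $C_0\ge c\,\Lambda R_y\|B\|_{1,\infty}$, where $c>0$ is universal.
\item[(c)] For $\mu>0$, the conclusions of Theorem \ref{th:up} hold with
\[
\varepsilon=\frac{L_{f_2}R_x^2+L_{g_2}R_y^2}{N^2}+\frac{\Lambda^2\|B\|_F^2}{2\mu N^3}.
\]
\end{itemize}
\end{corollary}
\begin{proof}
We have $\sigma_j\le\|B\|_{1,\infty}/j$ and $\sigma_j\le\|B\|_F/\sqrt j$. Lemma \ref{le:ent}(c) gives $e_N(B)\le\|B\|_{1,\infty}/N$ and $e_N(B)^2\le\|B\|_F^2/(2N)$. This proves (a) and (c).

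For (b), apply Theorem \ref{th:low} with $k=j\le\rank B$. Then $N=24(j+1)\le48j$, and Lemma \ref{le:ent}(b) gives $e_N(B)\ge\exp(-48)\sigma_j$. Hence $C_0/j^2\ge\exp(-48)\Lambda R_y\sigma_j/(96j)$.
\end{proof}

In the following examples, optimality refers to the class of Definition \ref{def} and requires the null space condition of Theorem \ref{th:low}.

\medskip
\noindent{\bf Example 1: (Flat spectrum)}

Let $B$ have $r$ equal nonzero singular values. Then $e_k(B)=\|B\|\exp(-k/r)$. For $k\le r$, the optimal contribution of the constraint is of order
\[
\min\Big\{\frac{\Lambda R_y\|B\|}k,\ \frac{\Lambda^2\|B\|^2}{\mu k^2}\Big\}.
\]
These are the orders known from \cite{OCLP,LL,OX} in the convex case and from \cite{Xu17,TZ,HHF} in the semi-strongly convex case. Theorem \ref{th:low} shows that full knowledge of $B$ does not improve them in this range. For $k\gg r$, the contribution decays geometrically.

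\medskip
\noindent{\bf Example 2: (Polynomially decaying spectrum)}

Let $\sigma_j$ be of order $j^{-\vartheta}$ for $j\le\rank B$, with $\vartheta>0$. By Lemma \ref{le:ent}, $e_k(B)$ is of order $k^{-\vartheta}$ for $k\le\rank B$. In this range the optimal contribution of the constraint is of order
\[
\min\Big\{\frac{\Lambda R_y}{k^{1+\vartheta}},\ \frac{\Lambda^2}{\mu k^{2+2\vartheta}}\Big\},
\]
with constants independent of the size of $B$. Any polynomial decay therefore improves the exponents of Example 1. For $\mu=0$, a dimension-free $\mathcal O(1/k^2)$ rate holds exactly when $\vartheta\ge1$.

\medskip
\noindent{\bf Example 3: (Low rank)}

If $\rank B=r\ge1$, then Theorem \ref{th:up} and Lemma \ref{le:ent}(b) give accuracy $\varepsilon$ in
\[
\mathcal O\bigg(\sqrt{\frac{L_{f_2}R_x^2+L_{g_2}R_y^2}{\varepsilon}}+r\log\Big(2+\frac{\Lambda R_y\|B\|}{r\varepsilon}\Big)\bigg)
\]
iterations. In the nested cutting-plane schemes of \cite{Xu22,Gladin}, the dimension multiplies the cost of the accelerated inner method. Those schemes also handle nonlinear couplings, which we do not treat.

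\section{Conclusions}\label{sec:end}

For deterministic linearized ADMM-type methods and a sufficiently large null space, the cost of the linear constraint in \eqref{prob} is determined by the numbers $e_k(B)$, with or without strong convexity. In particular, convexity alone permits the rate $\mathcal O(1/k^2)$, and the right measure of $B$ for this rate is $\max_jj\sigma_j$.

Three points are not settled here. The lower bound does not cover randomized methods or $y$-subproblems that retain the augmented term. When both $\mu$ and $L_{g_2}$ are positive, we do not claim that the term $L_{g_2}R_y^2/k^2$ is optimal. Finally, we do not know whether the same rates can be reached with a multiplier update in closed form.

\appendix
\section*{Appendix: Technical Lemmas}

\begin{lemma}\label{le:lc}
\begin{itemize}
\item[(a)] {\rm\cite{Prekopa}} If $\varphi(t,\lambda)$ is log-concave, then so is $t\mapsto\int\varphi(t,\lambda)\,d\lambda$. In particular, a linear function of a log-concave random vector is log-concave.
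\item[(b)] {\rm\cite[Lemmas 5.5 and 5.7]{LV}} Let $Z$ be a centered log-concave random variable with standard deviation $\varsigma>0$. Its density is at most $1/\varsigma$, and $\mathbb P(|Z|>t\varsigma)\le\exp(1-t)$ for $t\ge0$.
\item[(c)] If $Z$ is centered and log-concave with standard deviation $\varsigma\le1/8$, then $\E\exp Z\le\exp(\varsigma^2)$.
\end{itemize}
\end{lemma}
\begin{proof}
Only (c) needs a proof, and we may assume $\varsigma>0$. The tail bound in (b) gives $\E|Z|^l\le3\,l!\,\varsigma^l$. Hence
\[
\E\exp Z\le1+\frac{\varsigma^2}2+\frac{3\varsigma^3}{1-\varsigma}\le1+\varsigma^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{le:ent}
\begin{itemize}
\item[(a)] For $t>0$, we have $e_N(B)\le t$ if and only if $\sum_i\log_+(\sigma_i/t)\le N$.
\item[(b)] For $B\ne0$ and every $j\ge1$, $\ \exp(-N/j)\,\sigma_j\le e_N(B)\le\exp(-N/\rank B)\,\|B\|$.
\item[(c)] If $\sigma_j\le Cj^{-\vartheta}$ for all $j$, with $\vartheta>0$, then $e_N(B)\le C(\vartheta/N)^\vartheta$.
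\end{itemize}
\end{lemma}
\begin{proof}
Both conditions in (a) say that $\sum_{i\le r}\log(\sigma_i/t)\le N$ for every $r$. Part (b) is immediate from the definition.

For (c), the bound $r!\ge r^r\exp(-r)$ gives
\[
\exp(-N/r)(\sigma_1\cdots\sigma_r)^{1/r}\le Cr^{-\vartheta}\exp(\vartheta-N/r).
\]
Over $r>0$, the right-hand side is largest at $r=N/\vartheta$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Xu22} Y. Xu: First-order methods for problems with $O(1)$ functional constraints can have almost the same convergence rate as for unconstrained problems. SIAM J. Optim. 32, 1759--1790 (2022)
\end{thebibliography}

\end{document}
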